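# Instance-Optimal Differentially Private Testing of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study identity and closeness testing of distributions over $k$ elements under $(\varepsilon,\delta)$-differential privacy. Optimal bounds were known for the worst-case reference distribution, for equal sample sizes, and for constant error probability.

We characterize private identity testing for every reference distribution $q$ and every error probability, up to universal constant factors in the sample size and the distance. The alphabet size in the worst-case bound is replaced by quasi-norms of a truncation of $q$. The statistical cost depends on its $\ell_{2/3}$ and $\ell_1$ norms, while the cost of privacy depends on its support size and its $\ell_{1/2}$ norm. For closeness testing, we determine the optimal trade-off between the two sample sizes, up to constant factors, for all privacy parameters and error probabilities.

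## 1 Introduction

A goodness-of-fit test decides whether data were generated by a proposed model $q$. When the data describe people, the decision should also reveal little about any one of them. Differential privacy [DMNS06] is the standard way to make this requirement precise.

Acharya, Sun and Zhang [ASZ18] found the worst-case price of this requirement. Suppose that $p=q$ must be distinguished from $d_{TV}(p,q)\ge\alpha$ on $k$ symbols, with constant error probability and $\varepsilon$-differential privacy. They showed that the hardest $q$ takes

$$\Theta\left(\frac{\sqrt k}{\alpha^2}+\frac{\sqrt k}{\alpha\sqrt\varepsilon}+\frac{k^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}\right)\tag{1}$$

samples. Their algorithm converts every reference to a uniform distribution, so its guarantee ignores the shape of $q$.

The tester knows $q$, however, and many references are far easier than the uniform one. Without privacy, this is quantified by the instance-optimal bounds of Valiant and Valiant [VV17]. We ask how many samples a private test needs for a given $q$ and a given confidence level.

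### 1.1 Results and Techniques

Let $\beta$ be the allowed error probability. Confidence and privacy enter our bounds through two numbers,

$$L=\ln\frac1\beta,\qquad D=\frac1\varepsilon\ln\left(1+\frac1{\beta+\eta}\right),\qquad\text{where }\eta=\frac{\delta}{e^\varepsilon-1}.\tag{2}$$

If $\delta=0$, then $D=\Theta(L/\varepsilon)$. If $\beta=0.1$ and $\varepsilon\le1$, then $D=\Theta(1/(\varepsilon+\delta))$. We also write

$$\Psi=\frac{\sqrt{kL}+L}{\alpha^2}+\frac{\sqrt{kD}}{\alpha}+\frac{k^{1/3}D^{2/3}}{\alpha^{4/3}}+\frac D\alpha .\tag{3}$$

1. **Identity Testing.** Obtain $\tilde q$ from $q$ by deleting the largest entry, and the smallest entries up to total mass of order $\alpha$. Our main result, Theorem 5, gives upper and lower bounds of the form
$$\frac{\sqrt L\,\|\tilde q\|_{2/3}+L\|\tilde q\|_1}{\alpha^2}+\frac{\sqrt{D\|\tilde q\|_0}}{\alpha}+\frac{\|\tilde q\|_{1/2}^{1/3}D^{2/3}}{\alpha^{4/3}}+\frac{L+D}{\alpha}.\tag{4}$$
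As in [VV17], the two bounds truncate at different constant multiples of $\alpha$. The three occurrences of $k$ in (1) thus stand for three different features of $q$. The test is a weighted sum of piecewise linear functions of the counts. One choice of weights controls both its fluctuations and its sensitivity.

2. **DP Bounds via Lipschitz Functions.** Every private test yields a function of sensitivity one whose mean differs by $\Omega(D)$ under the two hypotheses (Theorem 3). This is the dual form of the coupling method of [ASZ18]. It lets us handle non-uniform references by bounding a second derivative, without constructing a coupling.

3. **Closeness Testing.** With $m$ samples from one distribution and $M\ge m$ from the other, the condition
$$m\gtrsim\Psi+\frac{k\sqrt L}{\alpha^2\sqrt M}\tag{5}$$
is necessary and sufficient (Theorem 12). In the sparse regime we use a runs statistic in which the surplus samples act as separators. They reduce the variance, while the sensitivity stays at most six on every input.

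| Problem | Earlier private bounds (constant $\beta$) | This paper (all $\beta\le 0.1$) |
|---|---|---|
| Identity, given $q$ | Upper bound (1) [ASZ18] | Upper and lower bounds (4) |
| Identity, worst $q$ | Tight bound (1) [ASZ18] | $\Theta(\Psi)$ |
| Closeness, $m=M$ | Tight bound: (1) plus $k^{2/3}/\alpha^{4/3}$ [Zha21] | $\Theta(\Psi+k^{2/3}L^{1/3}/\alpha^{4/3})$ |
| Closeness, $m\le M$ | Upper bounds [ADKR19] | Tight trade-off (5) |

*Table 1: Sample complexity under $(\varepsilon,\delta)$-differential privacy.*

### 1.2 Related Work

Finite-sample private identity testing was studied in [CDK17, ADR18, ASZ18], and the last of these is the closest to our work. Zhang [Zha21] settled private closeness testing for equal sample sizes and constant error by privatizing a statistic of [DGK+21]. Private testers for unequal sample sizes were given in [ADKR19]. Recent work treats smooth densities [Kim26] and Wasserstein separation [LKP26], again in the worst case over a class of null distributions.

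Instance-dependent private bounds are known for two simple hypotheses [CKM+19] and in the local model [BB20]. We know of no earlier instance-by-instance characterization of identity testing in the central model.

Without privacy, the $\ell_{2/3}$ bound is due to [VV17]; see also [BW19]. The optimal worst-case dependence on $\beta$ was found in [DGPP18] for identity, and in [DGK+21] for closeness, including unequal sample sizes. The recent preprint [TH26] studies non-private instance-optimal identity testing at all distances and confidence levels. We claim no novelty for the non-private specializations of our theorems.

Several of our tools have precedents. Our identity statistic combines a variant of the empirical distance of [DGPP18] with the $2/3$-power weighting of [VV17]. The hard instances use the paired perturbations of [Pan08], with capped magnitudes as in [VV17]. Other transport inequalities for private tests appear in [ASZ21, Kim26]. Runs statistics go back to [WW40] and were used for closeness testing in [DKN15]. Our separators implement the flattening idea of [DK16].

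### 1.3 Organization of the paper

Section 2 fixes notation. Section 3 relates private tests to functions of low sensitivity, and Section 4 applies this relation to a two-point problem. Sections 5 and 6 treat identity and closeness testing. The appendices contain the proofs of four technical lemmas.

## 2 Preliminaries

Throughout, $k\ge2$, $0<\alpha\le1/20$, $0<\beta\le1/10$, $\varepsilon>0$ and $0\le\delta\le1$. In particular $L>2.3$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $d_{TV}(p,q)=\frac12\|p-q\|_1$ and $x_+=\max\{x,0\}$.

Two data sets are *neighbors* if they differ in one sample. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if
$$\Pr(\mathcal A(x)\in E)\le e^\varepsilon\Pr(\mathcal A(y)\in E)+\delta$$
for all neighbors $x,y$ and all events $E$. The *sensitivity* of a function $f$ is the maximum of $|f(x)-f(y)|$ over neighbors.

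**Identity Testing.** The tester knows a distribution $q$ on $[k]$ and receives $m$ independent samples from $p$. It must accept if $p=q$ and reject if $d_{TV}(p,q)\ge\alpha$, each with probability at least $1-\beta$. Let $S(q,\alpha)$ be the least $m$ for which an $(\varepsilon,\delta)$-DP tester exists.

**Closeness Testing.** Both distributions are unknown. The tester receives $m$ samples from $p$ and $M\ge m$ samples from $q$, and has the same correctness requirement. Privacy applies to the pooled data.

We use three standard facts.

**(F1)** If $\ln\mathbb E e^{t(Z-\mathbb EZ)}\le vt^2$ for $|t|\le1/b$, then
$$\Pr(|Z-\mathbb EZ|\ge x)\le2\exp\left(-\min\left\{\frac{x^2}{4v},\frac x{2b}\right\}\right).$$
For a sum of independent variables in $[-1,1]$, the hypothesis holds with $b=1$ and $v$ equal to the sum of their second moments.

**(F2)** If $N\sim\mathrm{Poi}(x)$ and $s\ge3x$, then $\Pr(N>s)\le e^{(e-1)x-s}\le e^{-s/3}$.

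**(F3)** By Cauchy–Schwarz, every test satisfies $\Pr_Q(\text{reject})^2\le(1+\chi^2(Q\|P))\Pr_P(\text{reject})$.

To *take a $\mathrm{Poi}(n)$ batch* means to draw $N\sim\mathrm{Poi}(n)$ and read the next $N$ unused samples. If the data run out, we set our statistic to zero. This event does not depend on the sample values, so it does not affect sensitivity. In the analysis we assume an unlimited supply, which makes the symbol counts independent Poisson variables. We then add the probability of running out to the error.

**Lemma 1.** *Let $N_1,\dots,N_d$ be independent Poisson variables whose means sum to $\mu$. Suppose $f=f(N_1,\dots,N_d)$ changes by at most $b$ when one argument changes by one. Then $\ln\mathbb Ee^{t(f-\mathbb Ef)}\le2\mu b^2t^2$ for $|t|\le1/b$.*

*Proof.* For $d=1$, let $N'$ be an independent copy of $N=N_1$. Jensen's inequality and symmetry give
$$\mathbb Ee^{t(f-\mathbb Ef)}\le\mathbb E\cosh\big(t(f(N)-f(N'))\big)\le\mathbb E\cosh\big(tb(N-N')\big)=e^{2\mu(\cosh(tb)-1)}\le e^{2\mu b^2t^2}.$$
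For general $d$, integrate out one variable at a time. Averaging over a variable preserves the hypothesis in the others. ∎

## 3 Privacy Bounds Via Lipschitz Functions

The number $D$ in (2) measures how far apart a statistic of sensitivity one must place the two hypotheses. We first show that a gap of order $D$ is enough. The mechanism is a thresholded form of truncated Laplace noise [GDGK20].

**Lemma 2.** *Let $Z$ depend on the data and on independent random coins, with sensitivity at most $b$ for every value of the coins. Let $\Gamma\ge4bD$. Suppose that $Z\le\Gamma/4$ under every null and $Z\ge3\Gamma/4$ under every alternative, each with probability at least $1-\beta/2$. Then there is an $(\varepsilon,\delta)$-DP test with error at most $\beta$.*

*Proof.* Put $h(z)=\big((\frac12+\eta)e^{\varepsilon z}-\eta\big)_+$ for $z\le0$, and $h(z)=1-h(-z)$ for $z>0$. The test rejects with probability $h((Z-\Gamma/2)/b)$.

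The function $h$ is continuous and piecewise smooth, with $0\le h'\le\varepsilon(h+\eta)$. So $|z-z'|\le1$ implies $h(z)+\eta\le e^\varepsilon(h(z')+\eta)$, that is, $h(z)\le e^\varepsilon h(z')+\delta$. The same holds for $1-h(z)=h(-z)$. Averaging over the coins proves privacy.

Substituting (2) gives
$$h(-D)=\frac{(\beta-\eta)_+}{2(1+\beta+\eta)}\le\frac\beta2.$$
Since $\Gamma/(4b)\ge D$, the total error is at most $\beta$. ∎

A gap of this order is also necessary.

**Theorem 3.** *Let $P$ and $Q$ be distributions on data sets. Suppose an $(\varepsilon,\delta)$-DP test accepts with probability at least $1-\beta$ under $P$, and at most $\beta$ under $Q$. Then some $f$ of sensitivity at most one satisfies*
$$\mathbb E_Pf-\mathbb E_Qf\ge0.4D.$$
*In particular, every coupling of $P$ and $Q$ has expected Hamming distance at least $0.4D$.*

*Proof.* Let $a(x)$ be the acceptance probability on input $x$. Put $u=1/(\beta+\eta)$ and $f=\varepsilon^{-1}\ln(1+ua)$. For neighbors $x,y$, privacy gives $a(x)+\beta+\eta\le e^\varepsilon(a(y)+\beta+\eta)$. Hence $f$ has sensitivity at most one.

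Concavity of the logarithm gives $f\ge aD$, so $\mathbb E_Pf\ge0.9D$. Also $f\le ua/\varepsilon$, so $\mathbb E_Qf\le\beta u/\varepsilon$. Since $\beta u\le1$, concavity gives
$$\varepsilon D=\ln(1+u)\ge\beta u\ln(1+1/\beta)\ge2\beta u.$$
Thus $\mathbb E_Qf\le D/2$. ∎

## 4 Two-Point Testing

As a warm-up we prove the part of the lower bound that does not depend on $q$. From now on, a known reference is sorted so that $q_1\ge\dots\ge q_k$.

**Lemma 4.** *For every $q$, we have $S(q,\alpha)\ge c(L+D)/\alpha$.*

*Proof.* Let $\mathbf e_i$ be the point mass at $i$, and put $p=(1-2\alpha)q+2\alpha\mathbf e_k$. Since $q_k\le1/2$, we have $\alpha\le d_{TV}(p,q)\le2\alpha$. Couple the $m$ samples one by one. Theorem 3 then gives $2\alpha m\ge0.4D$.

Also, $p^{\otimes m}\ge(1-2\alpha)^mq^{\otimes m}$ pointwise. Comparing acceptance probabilities gives $\beta\ge(1-2\alpha)^m(1-\beta)\ge0.9e^{-4\alpha m}$. Hence $4\alpha m\ge0.9L$. ∎

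## 5 Identity Testing

For $\tau>0$ and $s\in[0,1]$, define
$$K(\tau)=\min\Big\{K\ge1:\sum_{i>K}q_i\le\tau\Big\},\qquad A_s(\tau)=\sum_{i=2}^{K(\tau)}q_i^s.$$
For $\tilde q=(q_2,\dots,q_{K(\tau)})$, we have $A_0=\|\tilde q\|_0$, and $A_s=\|\tilde q\|_s^s$ when $s>0$. The precise form of (4) is
$$\Phi_q(\tau)=\frac{\sqrt L\,A_{2/3}(\tau)^{3/2}+LA_1(\tau)}{\tau^2}+\frac{\sqrt{DA_0(\tau)}}{\tau}+\frac{(DA_{1/2}(\tau))^{2/3}}{\tau^{4/3}}+\frac{L+D}{\tau}.$$

**Theorem 5.** *There are universal constants $c,C>0$ such that, for every $q$ and all $\alpha,\beta,\varepsilon,\delta$ as in Section 2,*
$$c\,\Phi_q(4\alpha)\le S(q,\alpha)\le C\,\Phi_q(\alpha/4).$$

For $t\ge1$ we have $\Phi_q(t\tau)\le\Phi_q(\tau)/t$. The theorem therefore gives $\Phi_q(C\alpha)\le S(q,\alpha)\le\Phi_q(\alpha/C)$, which is tight for every $q$ up to a constant factor in the distance. It determines the sample size at the same distance whenever $\Phi_q(\alpha/4)=O(\Phi_q(4\alpha))$. We do not claim this last property for all $q$.

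**Corollary 6.** *The maximum of $S(q,\alpha)$ over distributions on $[k]$ is $\Theta(\Psi)$.*

*Proof.* Concavity gives $A_s\le k^{1-s}$ for every $q$. For uniform $q$ we have $K(4\alpha)\ge4k/5$, so $A_s(4\alpha)\ge0.3k^{1-s}$. ∎

Taking $\beta=0.1$ and $\delta=0$ recovers (1).

**Example 7.** Let $\beta=0.1$, $\delta=0$ and $\varepsilon=\alpha\to0$. Take $q_i\propto i^{-5/4}$ on any alphabet of size $k\ge\alpha^{-4}$. At $\tau\asymp\alpha$,
$$A_0\asymp\alpha^{-4},\qquad A_{1/2}\asymp\alpha^{-3/2},\qquad A_{2/3}\asymp\alpha^{-2/3}.$$
The sample complexity is $\Theta(\alpha^{-3})$ without privacy and $\Theta(\alpha^{-7/2})$ with privacy, whereas (1) grows without bound in $k$. The uniform distribution on $\lceil\alpha^{-2}\rceil$ symbols needs $\Theta(\alpha^{-3})$ samples in both settings. So the order of the non-private complexity does not determine that of the private one.

### 5.1 Identity Testing – Upper Bounds

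We begin with a single count. For $\lambda,\mu\ge0$, put
$$\sigma(\lambda)=\max\{1,\sqrt\lambda\},\qquad H(\lambda,\mu)=\min\left\{\frac{(\mu-\lambda)^2}{\sigma(\lambda)},\,|\mu-\lambda|\right\}.$$
With $j=\lfloor\lambda\rfloor+1$, define
$$\phi_\lambda(x)=(x-j)_+-x\Pr(\mathrm{Poi}(\lambda)\ge j)-\kappa_\lambda,$$
where the constant $\kappa_\lambda$ makes $\mathbb E\phi_\lambda(\mathrm{Poi}(\lambda))=0$. The linear term makes $\mathbb E\phi_\lambda(\mathrm{Poi}(\mu))$ smallest at $\mu=\lambda$. This allows us to weight different symbols differently.

**Lemma 8.** *There are universal constants $c_0,C_0>0$ such that, for $N\sim\mathrm{Poi}(\mu)$:*

1. *$|\phi_\lambda(x+1)-\phi_\lambda(x)|\le1$ for all integers $x\ge0$.*
2. *$\mathbb E\phi_\lambda(N)\ge c_0H(\lambda,\mu)$.*
3. *For $|t|\le1$,*
$$\ln\mathbb Ee^{t(\phi_\lambda(N)-\mathbb E\phi_\lambda(N))}\le C_0t^2\left(\frac{\lambda^2}{\sigma(\lambda)^2}+H(\lambda,\mu)\right).$$

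We also need a comparison between the truncated norms.

**Lemma 9.** *For every $\tau>0$,*
$$\frac{\sqrt{LA_0(2\tau)}}{\tau}+\frac{(LA_{1/2}(2\tau))^{2/3}}{\tau^{4/3}}\le2\Phi_q(\tau).$$

These lemmas are proved in Appendices A and B.

In the rest of this subsection, $n=m/3$, $K=K(\alpha/2)$ and $A_s=A_s(\alpha/2)$. Merge all symbols above $K$ into one symbol $*$, so that $q_*\le\alpha/2$. Let $I=\{2,\dots,K\}$ and $J=I\cup\{*\}$.

For $i\in J$, put $\lambda_i=nq_i$ and $\sigma_i=\sigma(\lambda_i)$. Let $T=\sum_{i\in I}\sigma_i$, and note that $T\le A_0+\sqrt nA_{1/2}$. The weights are $w_*=1$ and
$$w_i=\max\left\{1,\frac{\sigma_i}{\rho_i}\right\},\qquad\rho_i=\frac{n\alpha}4\left(\frac{q_i^{2/3}}{A_{2/3}}+\frac{\sigma_i}{T}\right)\qquad(i\in I).$$
The first summand of $\rho_i$ will control the variance, and the second the sensitivity. Let $b=\max_{i\in J}w_i$.

**Algorithm 1 (Identity testing).**

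1. Take a $\mathrm{Poi}(n)$ batch, and let $N_i$ be the count of $i\in J$.
2. Compute $Z=\sum_{i\in J}w_i\phi_{\lambda_i}(N_i)$.
3. Apply the test of Lemma 2 with sensitivity bound $2b$ and $\Gamma=c_0n\alpha/4$.

*Proof of the upper bound in Theorem 5.* Changing one sample moves at most two counts, each by one. By Lemma 8, $Z$ has sensitivity at most $2b$, so the algorithm is private.

**Expectation.** Let $G=\sum_{i\in J}w_iH(\lambda_i,np_i)$. Then $\mathbb EZ\ge c_0G$, and $\mathbb EZ=G=0$ when $p=q$.

Suppose $d_{TV}(p,q)\ge\alpha$. Since $d_{TV}(p,q)=\sum_i(q_i-p_i)_+$, merging reduces the distance by at most $q_*$. Moreover $|p_1-q_1|\le\sum_{i\in J}|p_i-q_i|$. Hence
$$\sum_{i\in J}|p_i-q_i|\ge\frac\alpha2.$$
For $w\ge1$, the AM–GM inequality gives
$$wH(\lambda,\mu)\ge|\mu-\lambda|-\frac{\sigma(\lambda)}{4w}.\tag{6}$$
We have $\sum_{i\in I}\sigma_i/w_i\le\sum_{i\in I}\rho_i\le n\alpha/2$. Our sample size ensures $n\alpha\ge2$, so also $\sigma_*\le n\alpha/2$. Summing (6) over $J$ gives $G\ge n\alpha/4$.

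**Size of the weights.** Let $V=\sum_{i\in J}w_i^2\lambda_i^2/\sigma_i^2$. The definition of the weights gives
$$b\le1+\frac{4(A_0+\sqrt nA_{1/2})}{n\alpha},$$
$$V\le\sum_{i\in J}\lambda_i+\sum_{i\in I}\frac{\lambda_i^2}{\rho_i^2}\le n\Big(A_1+\frac\alpha2\Big)+\frac{16A_{2/3}^3}{\alpha^2}.$$
Fix a large constant $C_1$. The two inequalities
$$n\alpha\ge C_1b(L+D),\qquad n^2\alpha^2\ge C_1LV\tag{7}$$
then hold once $n$ exceeds a large enough constant times
$$\frac{\sqrt LA_{2/3}^{3/2}+LA_1}{\alpha^2}+\frac{\sqrt{(L+D)A_0}}\alpha+\frac{((L+D)A_{1/2})^{2/3}}{\alpha^{4/3}}+\frac{L+D}\alpha.$$
This expression is $O(\Phi_q(\alpha/4))$, by Lemma 9 with $\tau=\alpha/4$ and the monotonicity of $A_s(\cdot)$.

**Concentration.** By independence and Lemma 8,
$$\ln\mathbb Ee^{t(Z-\mathbb EZ)}\le C_0t^2(V+bG)\qquad\text{for }|t|\le1/b.$$
Put $G'=\max\{G,n\alpha/4\}$. By (F1) and (7),
$$\Pr\left(|Z-\mathbb EZ|\ge\frac{c_0G'}4\right)\le2\exp\left(-c\min\left\{\frac{n^2\alpha^2}V,\frac{n\alpha}b\right\}\right)\le\frac\beta4.$$
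By (F2), the data run out with probability at most $e^{-n}\le\beta/4$.

Outside these two events, $Z\le\Gamma/4$ under the null, and $Z\ge\frac34c_0G\ge3\Gamma/4$ under every alternative. Finally, (7) gives $\Gamma\ge8bD$, so Lemma 2 applies. ∎

### 5.2 Identity Testing – Lower Bounds

Pair the symbols as $(2j-1,2j)$ for $j\le\lfloor k/2\rfloor$. Choose numbers $\Delta_j$ with
$$0\le\Delta_j\le q_{2j}/2,\qquad\sum_j\Delta_j=\alpha.\tag{8}$$
Pairs with $\Delta_j=0$ are omitted from all sums below. For $|t_j|\le\Delta_j$, let
$$p_t=q+\sum_jt_j(\mathbf e_{2j}-\mathbf e_{2j-1}).$$
Let $P=q^{\otimes m}$. Let $Q$ be the mixture of the $p_t^{\otimes m}$ in which $t_j=\pm\Delta_j$ with independent uniform signs. Each of these $p_t$ is at distance exactly $\alpha$ from $q$.

**Lemma 10.** *For every $f$ of sensitivity at most one,*
$$|\mathbb E_Pf-\mathbb E_Qf|\le\sum_j\Delta_j^2\min\left\{m^2,\frac{m^{3/2}}{\sqrt{q_{2j}}}\right\}.\tag{9}$$
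*Moreover,*
$$\ln(1+\chi^2(Q\|P))\le2\sum_j\min\left\{\frac{m^2\Delta_j^4}{q_{2j}^2},\frac{m\Delta_j^2}{q_{2j}}\right\}.\tag{10}$$

*Proof.* Write $\mathbb E_t$ for expectation over independent samples from $p_t$, and $\partial_j=\partial/\partial t_j$. The function $F(t)=\mathbb E_tf$ is a polynomial. The product rule gives
$$\partial_jF=\sum_{a=1}^m\mathbb E_tf_a.$$
Here $f_a$ is the value of $f$ with $2j$ in position $a$, minus its value with $2j-1$ there. It is a function of the other $m-1$ samples, and $|f_a|\le1$.

We bound $\partial_j\mathbb E_tf_a$ in two ways. Applying the product rule again gives $|\partial_j\mathbb E_tf_a|\le2m$. Differentiating the likelihood gives
$$\partial_j\mathbb E_tf_a=\mathbb E_t\Big[f_a\sum_{l\ne a}\psi(X_l)\Big],\qquad\psi(x)=\frac{\mathbb 1\{x=2j\}-\mathbb 1\{x=2j-1\}}{p_t(x)}.$$
The variables $\psi(X_l)$ are independent and centered. By (8), each has variance at most $4/q_{2j}$. Cauchy–Schwarz yields $|\partial_j\mathbb E_tf_a|\le2\sqrt{m/q_{2j}}$. Hence, on the whole box,
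$$|\partial_j^2F|\le2\min\{m^2,m^{3/2}/\sqrt{q_{2j}}\}.$$
Now replace $t_j=0$ by $t_j=\pm\Delta_j$, one coordinate at a time. The first-order term cancels, so step $j$ changes the mean of $F$ by at most $\frac12\Delta_j^2\sup|\partial_j^2F|$. This proves (9).

For (10), let $z,z'$ be independent uniform sign vectors. Then
$$1+\chi^2(Q\|P)=\mathbb E\Big(1+\sum_jz_jz_j'\Delta_j^2\big(q_{2j-1}^{-1}+q_{2j}^{-1}\big)\Big)^m\le\prod_j\cosh\frac{2m\Delta_j^2}{q_{2j}}.$$
We used $1+x\le e^x$, which is allowed because the base equals $\sum_xp_t(x)p_{t'}(x)/q_x\ge0$ for the corresponding $t,t'$. To finish, use $\ln\cosh x\le\min\{x^2/2,x\}$ for $x\ge0$. ∎

Each norm in $\Phi_q$ comes from a different choice of the $\Delta_j$.

**Lemma 11.** *Suppose $K(4\alpha)\ge2$. Let $s\in[0,1]$ and $\theta_s=2\alpha/A_s(4\alpha)$. Then there are numbers $\Delta_j$ that satisfy (8) and $\Delta_j\le\theta_sq_{2j}^s$.*

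*Proof.* Let $K=K(4\alpha)$ and $u_i=\min\{q_i/2,\theta_sq_i^s\}$.

If $\theta_sq_K^s\le q_K/2$, then $u_i=\theta_sq_i^s$ for $2\le i\le K$, and these terms sum to $2\alpha$. Otherwise $u_i=q_i/2$ for all $i\ge K$. These terms sum to more than $2\alpha$, by the minimality of $K$.

The sequence $u_i$ is nonincreasing, so in both cases $\sum_ju_{2j}\ge\frac12\sum_{i\ge2}u_i\ge\alpha$. Obtain the $\Delta_j$ by scaling the $u_{2j}$ down to have sum $\alpha$. ∎

*Proof of the lower bound in Theorem 5.* Suppose a private tester uses $m$ samples. Lemma 4 gives the term $(L+D)/\alpha$, which is the only term if $K(4\alpha)=1$. So assume $K(4\alpha)\ge2$, and write $A_s=A_s(4\alpha)$.

For any choice satisfying (8), Theorem 3 shows that the right side of (9) is at least $0.4D$. By (F3), the right side of (10) is at least $L+2\ln0.9\ge0.9L$. Apply Lemma 11 with four values of $s$, each time using $\sum_j\Delta_j=\alpha$:
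$$\begin{aligned}
s=0:&\qquad0.4D\le m^2\theta_0\,\alpha=2m^2\alpha^2/A_0,\\
s=\tfrac12:&\qquad0.4D\le m^{3/2}\theta_{1/2}\,\alpha=2m^{3/2}\alpha^2/A_{1/2},\\
s=\tfrac23:&\qquad0.9L\le2m^2\theta_{2/3}^3\,\alpha=16m^2\alpha^4/A_{2/3}^3,\\
s=1:&\qquad0.9L\le2m\theta_1\,\alpha=4m\alpha^2/A_1.
\end{aligned}$$
Solving for $m$ gives the other four terms of $\Phi_q(4\alpha)$, up to constants. ∎

## 6 Closeness Testing

We now turn to two unknown distributions. Recall $\Psi$ from (3).

**Theorem 12.** *There are universal constants $c,C>0$ with the following property. Let $1\le m\le M$ and*
$$B=\Psi+\frac{k\sqrt L}{\alpha^2\sqrt M}.$$
*An $(\varepsilon,\delta)$-DP closeness tester with error at most $\beta$ exists if $m\ge CB$, and does not exist if $m<cB$. In particular, for equal sample sizes the sample complexity is*
$$\Theta\left(\Psi+\frac{k^{2/3}L^{1/3}}{\alpha^{4/3}}\right).$$

Thus the only extra cost of not knowing $q$ is a term that does not depend on the privacy parameters.

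### 6.1 Closeness Testing – Upper Bounds

Assume $m\ge CB$ with $C$ large, and let $n=m/6$. In both cases below, (F2) shows that the data run out with probability at most $2e^{-m/3}\le\beta/8$.

**Case 1: $n<k$.** Put $r=\min\{k,M/6\}$, so that $n\le r\le k$. Let $\Gamma=n^2\alpha^2/(12k)$. The assumption on $m$ gives
$$\Gamma\ge C_1(L+D),\qquad\Gamma^2r/n^2\ge C_1L,\tag{11}$$
where $C_1$ can be made as large as we wish.

**Algorithm 2 (Closeness testing, sparse regime).**

1. Take a $\mathrm{Poi}(n)$ batch from $p$ and label its samples $+1$.
2. Take a $\mathrm{Poi}(n)$ batch from $q$, labeled $-1$, and a $\mathrm{Poi}(r)$ batch from $q$, labeled $0$.
3. Put all these samples in a uniformly random order. For each symbol $i$, let $\xi_{i,1},\dots,\xi_{i,N_i}$ be the labels of its occurrences, in that order.
4. Compute $Z=\sum_i\sum_{l<N_i}\xi_{i,l}\,\xi_{i,l+1}$.
5. Apply the test of Lemma 2 with sensitivity bound $6$ and the above $\Gamma$.

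Fix the batch sizes and the order. Changing one sample deletes a label from one list and inserts it into another. Each of these operations involves at most three products, so the sensitivity is at most $6$.

The $N_i$ are independent Poisson variables with means $R_i=np_i+(n+r)q_i$, and $\sum_iR_i\le3r$. Ignore symbols with $R_i=0$. Given all the $N_i$, the labels are independent, and those in list $i$ satisfy
$$\mathbb E\xi=a_i:=\frac{n(p_i-q_i)}{R_i},\qquad\mathbb E\xi^2=\frac{n(p_i+q_i)}{R_i}\le|a_i|+\frac{2n}r.$$
The conditional mean of $Z$ is therefore
$$G=\sum_ia_i^2(N_i-1)_+,$$
which is zero when $p=q$.

By (F2), $\sum_iN_i\le9r$ except with probability $e^{-3r}\le\beta/8$. On this event, the conditional second moments of the products in $Z$ sum to at most
$$\sum_i\left(2a_i^2+\frac{8n^2}{r^2}\right)(N_i-1)_+\le2G+\frac{72n^2}r.$$
The products with odd $l$ are conditionally independent, and so are those with even $l$. Apply (F1) to each group and use (11). This gives
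$$\Pr\left(|Z-G|\ge\frac{\max\{G,\Gamma\}}4\ \Big|\ (N_i)\right)\le4\exp\left(-c\min\left\{\Gamma,\frac{\Gamma^2r}{n^2}\right\}\right)\le\frac\beta8.$$

It remains to show that $G\ge\Gamma$ with high probability when $d_{TV}(p,q)\ge\alpha$. Write $N_i$ as a sum of $\lceil R_i\rceil$ independent Poisson variables $N_{i,j}$, each of mean $R_i/\lceil R_i\rceil\le1$. Then
$$G\ge G_0:=\sum_{i,j}a_i^2\,\mathbb 1\{N_{i,j}\ge2\}.$$
For $x\le1$ we have $\Pr(\mathrm{Poi}(x)\ge2)\ge x^2/(2e)$. Since $\sum_i(R_i+1)\le4k$, Cauchy–Schwarz gives
$$\mathbb EG_0\ge\frac1{2e}\sum_i\frac{n^2(p_i-q_i)^2}{R_i+1}\ge\frac{n^2\alpha^2}{2ek}\ge2\Gamma.$$
The summands of $G_0$ are independent and lie in $[0,1]$. The multiplicative Chernoff bound gives $\Pr(G<\Gamma)\le e^{-\Gamma/4}\le\beta/8$.

So, with probability at least $1-\beta/2$, we have $Z\le\Gamma/4$ under the null and $Z\ge3\Gamma/4$ under the alternative. By (11), $\Gamma\ge24D$, and Lemma 2 applies.

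**Case 2: $n\ge k$.** Here we privatize the statistic of [DGK+21], as [Zha21] did for constant error. Take two $\mathrm{Poi}(n)$ batches from each distribution. Let $X_i,X_i'$ be the counts from $p$ and $Y_i,Y_i'$ those from $q$. Put $Z=\sum_iZ_i$, where
$$Z_i=|X_i-Y_i|+|X_i'-Y_i'|-|X_i-X_i'|-|Y_i-Y_i'|.$$
The sensitivity is at most $4$, and $\mathbb EZ=0$ when $p=q$. The next estimate is a form of Claim 3.4 of [DGK+21]. Appendix C includes a proof.

**Lemma 13.** *$\mathbb EZ_i\ge cH(nq_i,np_i)$.*

Let $T=\sum_i\sigma(nq_i)\le k+\sqrt{nk}\le2\sqrt{nk}$. Sum (6) over all symbols with the common weight $w=\max\{1,T/(n\alpha)\}$. Under the alternative this gives $\sum_iH(nq_i,np_i)\ge n\alpha/w$. Hence, for a universal $c_1\in(0,1)$,
$$\mathbb EZ\ge\Gamma:=c_1\min\left\{n\alpha,\frac{n^{3/2}\alpha^2}{\sqrt k}\right\}.$$
Apply Lemma 1 with $b=2$ and $\mu=4n$. Since $\Gamma\le n$, (F1) gives
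$$\Pr\left(|Z-\mathbb EZ|\ge\frac\Gamma4\right)\le2e^{-c\Gamma^2/n}=2\exp\left(-cc_1^2\min\left\{n\alpha^2,\frac{n^2\alpha^4}k\right\}\right).$$
Because $m\ge C\Psi$, this probability is at most $\beta/4$, and $\Gamma\ge16D$. Lemma 2 completes the proof of the upper bound. ∎

### 6.2 Closeness Testing – Lower Bounds

A tester that knows $q$ can generate the $M$ samples from $q$ itself. A private closeness tester therefore gives a private identity tester with $m$ samples for every $q$. Corollary 6 yields $m\ge c\Psi$.

The remaining term is needed even without privacy [DGK+21, Theorem 1.5]. Appendix D proves it in the form we use.

**Lemma 14.** *If $k$ is even and $m\le M\le k/8$, then every closeness tester has $m\ge ck\sqrt L/(\alpha^2\sqrt M)$.*

We may assume $k$ is even by discarding one symbol, which changes only constants. If $M>k/8$, the term in Lemma 14 is $O(\sqrt{kL}/\alpha^2)$, so it is already covered by $\Psi$. This proves Theorem 12. ∎

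## Appendix A. Proof of Lemma 8

Write $\sigma=\sigma(\lambda)$, $H=H(\lambda,\mu)$, $\ell=\lfloor\lambda\rfloor$ and $\vartheta=\Pr(\mathrm{Poi}(\lambda)>\ell)$.

**Part 1.** The increment is $\mathbb 1\{x>\ell\}-\vartheta$, which lies in $[-1,1]$.

**Part 2.** Let $g(\mu)=\mathbb E\phi_\lambda(N)$. The identity $\frac d{d\mu}\mathbb Ef(N)=\mathbb E[f(N+1)-f(N)]$ gives
$$g'(\mu)=\Pr(N>\ell)-\vartheta,\qquad g''(\mu)=\Pr(N=\ell).$$
So $g$ is convex and $g(\lambda)=g'(\lambda)=0$.

We claim that $g''(\mu)\ge e^{-6}/\sigma$ whenever $\mu\ge0$ and $|\mu-\lambda|\le\sigma/2$. If $\lambda<1$, then $g''(\mu)=e^{-\mu}\ge e^{-3/2}$. If $\lambda\ge1$, then $\mu\ge\lambda/2$ and $|\ell-\mu|\le\frac32\sqrt\lambda$. Using $\ell!\le e\sqrt\ell(\ell/e)^\ell$ and $\ln x\le x-1$, we get
$$g''(\mu)\ge\frac{\exp(\ell-\mu-\ell\ln(\ell/\mu))}{e\sqrt\ell}\ge\frac{\exp(-(\ell-\mu)^2/\mu)}{e\sqrt\lambda}\ge\frac{e^{-11/2}}\sigma.$$
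This proves the claim.

It follows that $g(\mu)\ge e^{-6}(\mu-\lambda)^2/(2\sigma)$ for $|\mu-\lambda|\le\sigma/2$. Outside this interval, convexity gives $g(\mu)\ge e^{-6}|\mu-\lambda|/4$. So we may take $c_0=e^{-6}/4$.

**Part 3.** Lemma 1 gives the bound $2\mu t^2$, which suffices in two cases.

- If $\lambda\ge1$, then $\lambda^2/\sigma^2=\lambda$ and $\mu\le2\lambda+H$. Indeed, $\mu>2\lambda$ implies $H=\mu-\lambda$.
- If $\lambda<1$ and $\mu>2$, then $H=\mu-\lambda\ge\mu/2$.

In the remaining case $\lambda<1$ and $\mu\le2$, so $\sigma=1$. Up to an additive constant, $\phi_\lambda(N)$ equals $U=(N-1)_+-\vartheta N$, where $\vartheta=1-e^{-\lambda}\le\lambda$. We have $U=0$ if $N=0$, $|U|\le\lambda$ if $N=1$, and $|U|\le N$ always. Hence
$$\mathbb E\big[U^2e^{|U|}\big]\le e\lambda^2+\mu^2\sum_{x\ge2}\frac{2^{x-2}x^2e^x}{x!}\le C(\lambda^2+\mu^2).$$
The inequality $e^y\le1+y+\frac12y^2e^{|y|}$ now gives $\ln\mathbb Ee^{t(U-\mathbb EU)}\le Ct^2(\lambda^2+\mu^2)$ for $|t|\le1$. Finally, $|\mu-\lambda|\le2$, so
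$$\mu^2\le2\lambda^2+2(\mu-\lambda)^2\le2\lambda^2+4H.\qquad∎$$

## Appendix B. Proof of Lemma 9

If $K(2\tau)=1$, the left side is zero. Otherwise let $x=q_{K(2\tau)}$ and $A=A_{2/3}(\tau)$.

The symbols $K(2\tau),\dots,K(\tau)$ have total mass greater than $\tau$, and each has mass at most $x$. Hence $A\ge\tau x^{-1/3}$. Every symbol counted in $A_s(2\tau)$ has mass at least $x$. So, for $s\le2/3$,
$$A_s(2\tau)\le x^{s-2/3}A\le A(A/\tau)^{2-3s}.$$
Taking $s=0$ and $s=1/2$ gives
$$\frac{\sqrt{LA_0(2\tau)}}\tau\le\frac{\sqrt LA^{3/2}}{\tau^2},\qquad\frac{(LA_{1/2}(2\tau))^{2/3}}{\tau^{4/3}}\le\left(\frac{\sqrt LA^{3/2}}{\tau^2}\right)^{2/3}\left(\frac L\tau\right)^{1/3}.$$
Each right side is at most $\Phi_q(\tau)$. ∎

## Appendix C. Proof of Lemma 13

We follow the Fourier approach of [CS22]. Let $\lambda=nq_i$ and $\mu=np_i$, and assume $\mu\ne\lambda$. Write $\varphi_\lambda(t)=\exp(\lambda(e^{\mathrm it}-1))$. The identity $|x|=\frac2\pi\int_0^\infty t^{-2}(1-\cos tx)\,dt$ gives
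$$\mathbb EZ_i=\frac2\pi\int_0^\infty\frac{|\varphi_\mu(t)-\varphi_\lambda(t)|^2}{t^2}\,dt.$$
Put $t_0=\min\{1/\sigma(\lambda),1/(2|\mu-\lambda|)\}$ and $z=(\mu-\lambda)(e^{\mathrm it}-1)$. For $0<t\le t_0$,
$$|\varphi_\lambda(t)|\ge e^{-\lambda t^2/2}\ge e^{-1/2},\qquad\tfrac12|\mu-\lambda|t\le|z|\le\tfrac12.$$
Since $|e^z-1|\ge|z|/2$ for $|z|\le1/2$, we get
$$|\varphi_\mu(t)-\varphi_\lambda(t)|=|\varphi_\lambda(t)|\,|e^z-1|\ge c|\mu-\lambda|t.$$
Integrating over $(0,t_0]$ gives $\mathbb EZ_i\ge c(\mu-\lambda)^2t_0$, and $(\mu-\lambda)^2t_0\ge H(\lambda,\mu)/2$. ∎

## Appendix D. Proof of Lemma 14

We use a paired version of the heavy and light construction of [DK16, DGK+21]. Put $\omega=M/k$ and $\gamma=20\alpha\le1$. Split $[k]$ into pairs, and generate weight vectors $u,v$ independently on each pair:

- With probability $\omega$ the pair is *heavy*, and $u=v=(1/M,1/M)$ on it.
- Otherwise it is *light*, and $v=(1/k,1/k)$ on it. In the null experiment, $u=v$. In the alternative experiment, $u=((1+z\gamma)/k,(1-z\gamma)/k)$ for a uniform sign $z$.

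The two vectors have the same total mass $W\ge1$. Let $p=u/W$ and $q=v/W$. We observe independent counts $\mathrm{Poi}(8mu_i)$ and $\mathrm{Poi}(8Mv_i)$. Let $P$ and $Q$ be the laws of all the counts in the null and alternative experiments.

**A tester separates $P$ from $Q$.** Given $u$ and $v$, ordering the observations at random gives independent samples from $p$ and $q$. Run the tester on the first $m$ and $M$ of them, and accept if there are too few. Under $P$, this rejects with probability at most $\beta$.

The number of heavy pairs has mean $M/2$, so it is at most $2M$ with probability at least $3/4$. In that event $W\le5$, and at least $k/4$ pairs are light. Under $Q$ we then have $d_{TV}(p,q)\ge\gamma/20=\alpha$.

For $s\ge1$ we have $\Pr(\mathrm{Poi}(8s)<s)\le e^{s-8s(1-1/e)}<0.02$. The rejection probability under $Q$ is therefore at least $0.75-0.04-0.1>1/2$. By (F3),
$$\ln(1+\chi^2(Q\|P))\ge L-\ln4\ge L/3.\tag{12}$$

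**The divergence is small.** Consider one pair, with counts $x\in\mathbb N^2$ from $p$ and $y\in\mathbb N^2$ from $q$. Write $|x|=x_1+x_2$. For a light pair, let $F_0(x)G(y)$ and $F_1(x)G(y)$ be the laws of the counts in the two experiments. Let $R(x,y)$ be their law for a heavy pair. Then
$$\frac{F_1(x)}{F_0(x)}=\frac{(1+\gamma)^{x_1}(1-\gamma)^{x_2}+(1-\gamma)^{x_1}(1+\gamma)^{x_2}}2.$$
So $F_1(x)=F_0(x)$ for $|x|\le1$. With $a=8m/k\le1$, we also get
$$\chi^2(F_1\|F_0)=\cosh(2a\gamma^2)-1\le4a^2\gamma^4.$$

Each heavy Poisson mean is $1/\omega$ times the corresponding null light mean, and the four heavy means sum to at most $32$. So, for $|x|\ge2$,
$$R(x,y)\ge e^{-32}\omega^{-|x|-|y|}F_0(x)G(y)\ge e^{-32}\omega^{-2}F_0(x)G(y).$$
The $\chi^2$ divergence for one pair is therefore at most
$$\sum_{|x|\ge2,\ y}\frac{(F_1(x)-F_0(x))^2G(y)^2}{\omega R(x,y)}\le4e^{32}\omega a^2\gamma^4.$$
The $k/2$ pairs are independent, so $\ln(1+\chi^2(Q\|P))\le CMm^2\alpha^4/k^2$. Together with (12), this gives $m\ge ck\sqrt L/(\alpha^2\sqrt M)$. ∎
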